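\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sW}{\mathcal{W}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\PP}{\hat\theta^{\mathrm{PP}}}

\title{The Price of Low-Dimensional Predictions\\ in Prediction-Powered Inference,\\
with Application to Quantiles and Classifier Evaluation}
\author{Claude}
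\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prediction-powered inference (PPI) generally falls short of the semiparametric efficiency bound. We ask how much of the shortfall remains when the prediction model knows the conditional law of the outcome, but reports only $d$ numbers that depend continuously on that law. The \emph{price} of such a prediction is the worst case, over covariate distributions, of the best attainable asymptotic variance divided by the efficiency bound, with unlimited unlabeled data. For Hadamard differentiable targets that involve a bounded continuous outcome and a finite-valued covariate, we prove three results. First, the optimal price is one if and only if the target depends on the outcome through at most $d$ conditional expectations. Second, every such prediction can be replaced by $d+1$ random weighted imputations for which the plain plug-in PPI estimator is, in the worst case, at least as good as any regular estimator based on the original prediction. One imputation scheme does this for all targets at once. Third, for a scalar outcome, the optimal price of a quantile is exactly $\sec^2\{\pi/(2d+2)\}$, and that of the class of all targets with monotone influence functions is $1+\{\pi^2+o(1)\}/d^2$. We apply these results to the evaluation of a classifier under several case definitions.
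\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a costly outcome $Y$ is measured on $n$ units, and that cheap features $X$ exist for these units and for $N\gg n$ others. The target is a functional $\theta$ of the law of $(W,Y)$, where $W$ is a small part of $X$. Often the analyst does not work with $X$ itself, but only with $W$ and the output $f(X)$ of a model that someone else has built. Two examples follow.

\begin{list}{}{}
\item{\bf Example 1:} A health system predicts a depression score ($Y$) from clinical notes ($X$) that it cannot share. Researchers use the predictions to evaluate a screening tool ($W$), in different clinics and with different cutoffs on $Y$ defining a case.
\item{\bf Example 2:} An agency publishes predictions of forest cover ($Y$) made from satellite images ($X$). Users combine them with small field surveys to estimate the median cover in regions of their own choosing.
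\end{list}

Prediction-powered inference (PPI) uses such predictions to reduce variance without assuming that they are correct \citep{angelopoulos2023a,angelopoulos2023b}. \citet{zou2026} extend it to regular asymptotically linear estimators by a simple plug-in construction: compute the estimator on the labeled data, and add the difference between two further evaluations of the same estimator in which $f(X)$ replaces $Y$. They show that the result is efficient if $f(X)=\E[Y\mid X]$ and the influence function is conditionally linear in $Y$. Otherwise, they regard a loss of efficiency as the cost of simplicity.

Other work recovers efficiency by asking more of the analyst or of the model. One can recalibrate a given prediction for a given target \citep{ji2025,xu2025,vanderlaan2026}, require a prediction that is calibrated for the score at the true parameter \citep{lee2026}, or replace the point prediction by a predictive distribution \citep{zhang2026}. To our knowledge, three questions are left open.
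\begin{enumerate}
\item \emph{For which targets can a pre-trained prediction be efficient?} Conditional linearity is sufficient, but no converse is available.
\item \emph{Is the plug-in construction responsible for the loss?} A model could report any $d$ numbers, such as an embedding, and the analyst could process them in any way. This might be far better than substituting a few values for $Y$.
\item \emph{When efficiency is out of reach, what should the model report, and how much is lost?}
\end{enumerate}

We answer these questions for a model that knows the conditional law of $Y$ but not the population in which it will be used. Throughout, $W$ is finite-valued, $Y$ is bounded and has conditional densities, and targets are Hadamard differentiable. Except in Proposition~\ref{prop:two}, the lower bounds concern predictions that are continuous functions of the conditional law. Our contributions are as follows.

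\begin{itemize}
\item We show that a $d$-dimensional prediction can be efficient in every population if and only if the target depends on the outcome through at most $d$ conditional expectations (Theorem~\ref{thm:rigid}). For $d=1$, this is a converse to the condition of \citet{zou2026}, up to a fixed transformation of the outcome.

\item We show that, in the worst case over populations, the plug-in construction loses nothing. For every $d$-dimensional prediction there are $d+1$ random weighted imputations with the following property. For every target, if the best regular estimator based on the prediction is always within a factor $\rho$ of the efficiency bound, then the plug-in estimator based on the imputations is always within a factor $2-1/\rho\le\rho$ (Theorem~\ref{thm:universal}). No tuning, recalibration, or knowledge of the influence function is needed.

\item For a scalar outcome, we find the best possible factor for any quantile. It is $\sec^2\{\pi/(2d+2)\}$, and it is attained by reporting $d$ explicit conditional quantiles (Theorem~\ref{thm:threshold}). For all targets with monotone influence functions together, it is $1+\{\pi^2+o(1)\}/d^2$ (Theorem~\ref{thm:monotone}). For these targets we also give $k$ explicit random imputations that achieve $1+\sin^2\{\pi/(2k)\}$ (Proposition~\ref{prop:strat}).
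\end{itemize}

Section~\ref{sec:price} defines the price of a prediction. Sections~\ref{sec:rigid}, \ref{sec:universal}, and \ref{sec:exact} take up the three questions in turn. Section~\ref{sec:classifier} treats binary classifier metrics, and Section~\ref{sec:discussion} discusses limitations. Proofs are in the Appendix.

\section{The price of a prediction}\label{sec:price}

\subsection{Targets, populations, and predictions}

Let $W$ take values in a finite set $\sW$, and let $Y$ take values in $\sY=[0,1]^p$, with Lebesgue measure $\mu$. Let $\sP$ be the set of laws of $(W,Y)$ that have a continuous and strictly positive density. We identify a law $P$ with its distribution function $(w,y)\mapsto P(W=w,Y\le y)$. A \emph{target} is a real-valued functional $\theta$ of laws on $\sW\times\sY$ that satisfies the following condition.

\begin{assumption}[Differentiability]\label{ass:diff}
At every $P\in\sP$, $\theta$ is Hadamard differentiable for the supremum norm, tangentially to continuous functions. Its derivative extends to a continuous linear map $\dot\theta_P$, and there is a bounded measurable influence function $\phi_P$ such that $\dot\theta_P(P'-P)=\int\phi_P\,dP'$ for every law $P'$.
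\end{assumption}

Let $\sK_M$ be the set of laws on $\sY$ whose density lies between $1/M$ and $M$, and let $\sK=\bigcup_{M\ge1}\sK_M$. A \emph{population} is a law of $(X,Y)$ under which $W$ is a function of $X$, the conditional law $K_X$ of $Y$ given $X$ lies in $\sK$, and the law $P$ of $(W,Y)$ lies in $\sP$. The features $X$ are otherwise arbitrary. We write $\phi=\phi_P(W,Y)$ when $P$ is clear.

We consider predictions $f(X)=T_W(K_X)$, where $T=(T_w)_{w\in\sW}$ satisfies the next condition. We call such a $T$ a \emph{prediction rule of dimension $d$}.

\begin{assumption}[Continuity]\label{ass:cont}
Each $T_w:\sK\to\R^d$ is continuous in total variation on every $\sK_M$.
\end{assumption}

This covers conditional means, moments, and quantiles, as well as any continuous function of them. Some such condition is needed, since otherwise the digits of one real number could encode all of $K_X$.

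\begin{remark}
One may take $X=(W,K_X)$ without changing any variance below. All populations then share one conditional law of $Y$ given $X$, so they differ only by a covariate shift, and $f$ is an arbitrary continuous model. Also, $X$ need only contain the information that the model uses. If a black box has a calibrated predictive law $\tilde K$, meaning that $Y\mid W,\tilde K\sim\tilde K$, then our results apply with $X=(W,\tilde K)$.
\end{remark}

\subsection{A formula for the price}

Suppose that $n/N\to\lambda$, and that a variable $Z$ containing $W$ is seen on all units. As usual in PPI, inference must be valid whatever the relationship between $Z$ and $Y$. The smallest asymptotic variance of a regular estimator, scaled by $n$, is then
\begin{equation}\label{eq:bound}
\frac{\lambda}{1+\lambda}\E[\phi^2]+\frac{1}{1+\lambda}\E[\Var(\phi\mid Z)];
\end{equation}
see \citet{robins1994} and \citet{xu2025}. We therefore compare
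\[
V_X:=\E[\Var(\phi\mid X)]\qquad\text{and}\qquad V_f:=\E[\Var(\phi\mid W,f(X))].
\]
The \emph{price} $\rho(T,\theta)$ is the least $\rho\ge1$ such that $V_f\le\rho V_X$ in every population, and is infinite if there is none. With unlimited unlabeled data, it is the largest factor by which the number of labels must grow because the analyst sees $f(X)$ in place of $X$. For a family $\Theta$ of targets and $d\ge1$, define
\[
\rho_d(\Theta):=\inf_T\,\sup_{\theta\in\Theta}\rho(T,\theta),
\]
where the infimum is over rules of dimension $d$. The rule may be tailored to $\Theta$, which may consist of a single target.

Write $K\varphi$ and $\sigma_K(\varphi)$ for the mean and standard deviation of $\varphi(Y)$ under $K$, and let $\Phi_w(\theta):=\{\phi_P(w,\cdot):P\in\sP\}$. The price is determined by pairs of units that receive the same prediction.

\begin{proposition}[Two-unit formula]\label{prop:formula}
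Let $\epsilon(T,\theta)$ be the least $\epsilon\ge0$ (infinite if there is none) such that
\begin{equation}\label{eq:pair}
|K\varphi-K'\varphi|\le\epsilon\,\{\sigma_K(\varphi)+\sigma_{K'}(\varphi)\}
\end{equation}
for all $w$, all $\varphi\in\Phi_w(\theta)$, and all $K,K'\in\sK$ with $T_w(K)=T_w(K')$. Then $\rho(T,\theta)=1+\epsilon(T,\theta)^2$.
\end{proposition}

\section{Targets that admit an efficient prediction}\label{sec:rigid}

\begin{theorem}[Characterization of price one]\label{thm:rigid}
For any family $\Theta$ of targets, the following are equivalent.
\begin{enumerate}[(i)]
\item $\rho_d(\Theta)=1$.
\item There is a bounded measurable $g:\sW\times\sY\to\R^d$ such that, for every $\theta\in\Theta$ and $P\in\sP$, the influence function has the form $\phi_P(w,y)=a_P(w)+b_P(w)^\top g(w,y)$ almost everywhere.
\item There is a bounded measurable $g:\sW\times\sY\to\R^d$ such that, on $\sP$, every $\theta\in\Theta$ is a function of the law of $W$ and of $w\mapsto\E_P[g(W,Y)\mid W=w]$.
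\end{enumerate}
In this case, the prediction $f(X)=\E[g(W,Y)\mid X]$ has price one for every $\theta\in\Theta$.
\end{theorem}

For $d=1$ and $g(w,y)=y$, condition (ii) is the conditional linearity in Assumption~2.1 of \citet{zou2026}. Thus, the only way to weaken their condition is to transform the outcome. The variance of $Y$ needs two numbers, and no finite number suffices for the median. The proof uses the Borsuk--Ulam theorem, as in the theory of nonlinear widths \citep{devore1989}. Related questions about how many numbers a forecast must contain arise in elicitation \citep{frongillo2021} and omniprediction \citep{gopalan2024}, where the aim is to minimize a loss.

In one known population, conditional linearity is not necessary. For instance, if $\theta_0$ solves $\E[u(Y,\theta_0)]=0$ with $u$ continuous, then one can choose $f$ so that $u(f(X),\theta_0)=\E[u(Y,\theta_0)\mid X]$, in the spirit of \citet{lee2026}. The next result shows that two populations already rule this out, even for discontinuous $f$. Let $C$ indicate that a unit is labeled, and let $\varpi(X)=\Pr(C=1\mid X)$.

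\begin{proposition}[Two populations suffice]\label{prop:two}
Let $p=1$, and suppose that $\Theta=\{\theta\}$ violates condition (ii) of Theorem~\ref{thm:rigid} for $d=1$. There is a law of $(X,C,Y)$, with $C\indep Y\mid X$, with $\varpi$ bounded away from $0$ and $1$, and with $(W,Y)\mid C=c$ having a law $P_c\in\sP$, for which the following holds. There are no measurable $f$ with values in $[0,1]$, and no $b_0,b_1$ of bounded variation in their second argument, such that
\[
\E[\phi_{P_c}(W,Y)\mid X]=b_c(W,f(X))\quad\text{almost surely, for both $c=0$ and $c=1$.}
\]
\end{proposition}

When $p=1$, a derivative that is continuous for the supremum norm has an influence function of bounded variation. Hence the proposition covers the rectifiers in Section~3 of \citet{zou2026}, with any tuning constants. No single point prediction makes them optimal for both the labeled-data target and the unlabeled-data target, even if it is chosen with full knowledge of both populations.

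\section{Plug-in PPI matches any prediction in the worst case}\label{sec:universal}

\subsection{A PPI estimator with weighted imputations}

An \emph{imputation scheme of size $k$} assigns to each $(w,K)\in\sW\times\sK$, measurably, the law of a random probability measure $\nu$ on $\sY$ that has at most $k$ atoms and satisfies $\E[\nu]=K$. The model draws $\nu_i$ for each unit from the law assigned to $(W_i,K_{X_i})$, using independent randomness, and reports its atoms and weights. This is a form of fractional imputation \citep{kim2004}.

Let $\hat P_n$ be the empirical law of $(W_i,Y_i)_{i\le n}$, and let $\hat P^\nu_m:=m^{-1}\sum_{i\le m}\delta_{W_i}\otimes\nu_i$. The estimator of \citet{zou2026}, with tuning constant one, becomes
\begin{equation}\label{eq:pp}
\PP:=\theta(\hat P_n)+\theta(\hat P^\nu_{n+N})-\theta(\hat P^\nu_n).
\end{equation}
It requires three calls to any software for $\theta$ that accepts case weights.

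\begin{proposition}[Asymptotic normality]\label{prop:clt}
Let $\psi:=\int\phi_P(W,y)\,\nu(dy)$, and suppose that $n/N\to\lambda\in[0,\infty)$. In every population, $\sqrt n\{\PP-\theta(P)\}$ is asymptotically normal with mean zero and variance
\[
\frac{\lambda}{1+\lambda}\E[\phi^2]+\frac{1}{1+\lambda}\bigl\{V_X+\E[\Var(\psi\mid X)]\bigr\}.
\]
\end{proposition}

For $k$ independent draws from $K_X$, the term in braces is $(1+1/k)V_X$, a factor familiar from multiple imputation \citep{rubin1987}. This is wasteful even for the mean, where one number has price one. Our main result shows that suitable imputations can match any prediction rule.

\begin{theorem}[Imputations match any prediction]\label{thm:universal}
For every prediction rule $T$ of dimension $d$, there is an imputation scheme of size $d+1$ such that
\begin{equation}\label{eq:universal}
\Var(\nu\varphi)\le\Bigl\{1-\frac{1}{\rho(T,\theta)}\Bigr\}\,\sigma_K^2(\varphi)
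\end{equation}
for every $(w,K)$, every target $\theta$, and every $\varphi\in\Phi_w(\theta)$. Consequently, for every target, every population, and every $\lambda$, the asymptotic variance of $\PP$ is at most
\[
2-\frac{1}{\rho(T,\theta)}\;\le\;\rho(T,\theta)
\]
times the efficiency bound \eqref{eq:bound} with $Z=X$.
\end{theorem}

The scheme depends on $T$ alone. The competitor, by contrast, may use a different estimator for each target and may recalibrate $f(X)$ nonparametrically. Thus, in the worst case, the simplicity of \eqref{eq:pp} costs no efficiency, provided that the model reports the right imputations.

\begin{remark}
The size $d+1$ cannot be reduced. Let $p=1$, and take as targets the probabilities of $d+1$ intervals $I_j$ that partition $[0,1]$. A rule of dimension $d$ has price one for all of them, and \eqref{eq:universal} then forces $\nu(I_j)=K(I_j)>0$ for every $j$.
\end{remark}

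When $T_w(K)$ is a vector of expectations, replacing $K$ by $d+1$ atoms with the same expectations is classical \citep{tchakaloff1957}, and this leads to bounds on quadrature error by Kolmogorov widths \citep{novak1986}. That argument is unavailable when $T_w$ is nonlinear. Instead, we split $K$ into many parts of equal mass that all receive the same prediction, each part being made of at most $d+1$ small pieces. A low price forces the parts to have similar means for every relevant $\varphi$, and we report one part at random. The splitting adapts the necklace theorem of \citet{alon1987}. The number of pieces is controlled by the constraint method of \citet{blagojevic2014}; see \citet{jojic2021} for constrained necklace splitting.

\subsection{Covariate shift between the two samples}

Since \eqref{eq:universal} holds unit by unit, it carries over to the three targets in Section~3 of \citet{zou2026}. Suppose that $(X_i,C_i,Y_i)_{i\le n+N}$ are i.i.d., that $C\indep Y\mid X$, that $K_X\in\sK$, and that $\varpi$ is known and bounded away from $0$ and $1$. Let $s(X)$ have mean one and be proportional to $1$, $1-\varpi(X)$, or $\varpi(X)$, according as the target population is the full, unlabeled, or labeled one. Suppose that the law $P$ of $(W,Y)$ in that population lies in $\sP$. Compute the three empirical laws in \eqref{eq:pp} with normalized weights proportional to $sC/\varpi$, $s$, and $sC/\varpi$, respectively.

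\begin{corollary}[Three targets under covariate shift]\label{cor:shift}
The weighted estimator is asymptotically normal at rate $\sqrt{n+N}$, with variance
\begin{equation}\label{eq:shiftvar}
\E[s^2\phi^2]+\E\bigl[s^2(1/\varpi-1)(\phi-\psi)^2\bigr].
\end{equation}
For the scheme of Theorem~\ref{thm:universal}, this is at most $2-1/\rho(T,\theta)$ times the value of \eqref{eq:shiftvar} at the optimal rectifier $\psi=\E[\phi\mid X]$.
\end{corollary}

\section{Sharp prices for a scalar outcome}\label{sec:exact}

In this section, $p=1$, $K^{-1}$ is the quantile function of $K$, and $\delta:=\pi/(2d+2)$.

\subsection{Quantiles and other threshold targets}

We call $\theta$ a \emph{threshold target} if every $\varphi\in\Phi_w(\theta)$, for every $w$, has the form $\varphi(y)=a+b\,I(y\le t)$. If $b\ne0$ and $0<t<1$, we say that $t$ is \emph{active at $w$}. A quantile of $Y$ is a threshold target for which every $t\in(0,1)$ is active, because the quantile moves with the population.

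\begin{theorem}[Exact price of threshold targets]\label{thm:threshold}
Let $\Theta$ be a family of threshold targets. If, at each $w$, the family has at most $d$ active thresholds in total, then $\rho_d(\Theta)=1$. Otherwise, and in particular if $\Theta$ contains a quantile of $Y$,
\[
\rho_d(\Theta)=\sec^2\Bigl(\frac{\pi}{2d+2}\Bigr).
\]
This price is attained by the predictions $f_j(X)=K_X^{-1}(\sin^2j\delta)$, $j=1,\dots,d$. Moreover, the weights $m_j=\tan\delta\,\sin2j\delta$ sum to one, and for every threshold target and every population,
\begin{equation}\label{eq:cheb}
\E\Bigl[\Bigl\{\phi-\sum_{j=1}^d m_j\,\phi_P(W,f_j(X))\Bigr\}^2\Bigm|X\Bigr]\le\sec^2\delta\;\Var(\phi\mid X).
\end{equation}
\end{theorem}

For the median, every continuous point prediction has price at least two. The two conditional quartiles reduce the price to $4/3$, and no other pair of continuous summaries does better. By \eqref{eq:cheb}, a rectifier with fixed weights achieves the optimal price, so recalibration cannot improve the worst case.

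\begin{remark}[Imperfect predictions]\label{rem:robust}
Suppose only that $f_1\le\dots\le f_d$, and that $\arcsin\sqrt{\Pr(Y\le f_j(X)\mid X)}$ is always within $\gamma$ of $j\delta$, where $\delta+2\gamma<\pi/2$. Then $V_f\le\sec^2(\delta+2\gamma)V_X$ for every threshold target.
\end{remark}

\subsection{Monotone targets}

Let $\Theta_{\mathrm{mon}}$ be the family of all targets for which every $\varphi\in\Phi_w(\theta)$ is monotone, in a direction that may depend on $w$ and $P$. It contains the threshold targets, the mean, trimmed means, expectiles, and the Mann--Whitney effect between two groups.

\begin{theorem}[Price of monotone targets]\label{thm:monotone}
For every $d$, we have $\rho_d(\Theta_{\mathrm{mon}})\le1+4\sin^2\delta$. As $d\to\infty$,
\[
\rho_d(\Theta_{\mathrm{mon}})=1+\frac{\pi^2+o(1)}{d^2}.
\]
The upper bound holds for the conditional quantiles at levels $u_j=a_j+2\sum_{i<j}a_i$, $j=1,\dots,d$, where $a_j=\sin^2(2j\delta)/(d+1)$.
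\end{theorem}

Theorems~\ref{thm:universal} and \ref{thm:threshold} imply that some scheme of size $k$ achieves the factor $1+\sin^2\{\pi/(2k)\}$ for all threshold targets. Stratified sampling provides such a scheme explicitly, and it covers all monotone targets.

\begin{proposition}[An explicit scheme]\label{prop:strat}
Let $q_j=\sin^2\{j\pi/(2k)\}$. Draw $U_j$ independently and uniformly from $(q_{j-1},q_j)$, and let $\nu$ put weight $q_j-q_{j-1}$ on $K^{-1}(U_j)$, for $j=1,\dots,k$. For every $\theta\in\Theta_{\mathrm{mon}}$ and every population, the asymptotic variance of $\PP$ is at most $1+\sin^2\{\pi/(2k)\}$ times the efficiency bound.
\end{proposition}

Table~\ref{tab:price} evaluates these factors. Independent sampling needs $41$ draws to match the guarantee of $10$ stratified draws.

\begin{table}[ht]
\centering
\begin{tabular}{ll|ccccc}
\hline
Model output & Targets & 1 & 2 & 3 & 5 & 10\\
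\hline
Optimal quantiles (Theorem~\ref{thm:threshold}) & threshold & 2 & 1.333 & 1.172 & 1.072 & 1.021\\
Stratified draws (Proposition~\ref{prop:strat}) & monotone & 2 & 1.500 & 1.250 & 1.095 & 1.024\\
Independent draws & all & 2 & 1.500 & 1.333 & 1.200 & 1.100\\
\hline
\end{tabular}
\caption{Guaranteed ratio of the asymptotic variance to the efficiency bound, by the number of values reported per unit.}\label{tab:price}
\end{table}

\begin{remark}[Without monotonicity]\label{rem:variance}
For $\theta=\Var(Y)$, we have $\rho_1(\{\theta\})=\infty$, although $\rho_2(\{\theta\})=1$.
\end{remark}

\section{Application to binary classifier metrics}\label{sec:classifier}

Return to Example~1, with $p=1$. Let $W$ be a finite-valued screening score with values on both sides of a decision threshold $\alpha$, and call a unit a case if $Y>t$, where $0<t<1$. The true positive rate (TPR) $\theta_t=\Pr(W>\alpha\mid Y>t)$ has influence function
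\[
\phi_P(w,y)=\frac{I(y>t)}{P(Y>t)}\bigl\{I(w>\alpha)-\theta_t\bigr\},
\]
so it is a threshold target with $t$ active. The false positive rate (FPR) and the area under the curve (AUC) are smooth functions of the law of $(W,I(Y>t))$, so they are threshold targets with no other active threshold. Theorem~\ref{thm:threshold} gives the following.

\begin{corollary}[Several case definitions]
Let $\Theta$ consist of the TPR, FPR, and AUC under $m$ distinct case definitions. Then $\rho_d(\Theta)=1$ if $d\ge m$, and $\rho_d(\Theta)=\sec^2\{\pi/(2d+2)\}$ if $d<m$.
\end{corollary}

One predicted risk is therefore enough for one case definition, in agreement with \citet{zou2026}. A second case definition raises the price of the best scalar prediction to two, and further definitions do not raise it again.

\citet{zou2026} also observe that a model used as its own rectifier gives no improvement for its mean squared error, $\E[(Y-W)^2]$. By Theorem~\ref{thm:rigid}, this target nonetheless has price one with $d=1$. The model should report the expected loss $\E[(Y-W)^2\mid X]$.

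\section{Discussion}\label{sec:discussion}

PPI can lose efficiency because the model is inaccurate, because its output is too short, or because the estimator is too simple. Setting the first cause aside, we have characterized when the second is present and computed its size for quantiles. We have also shown that the third disappears, in the worst case, once the model reports suitable imputations.

These conclusions have limits. They concern asymptotic variances and worst cases over populations, and in a particular population a recalibrated prediction can outperform the imputations of Theorem~\ref{thm:universal}. That theorem compares random imputations with deterministic predictions, and its proof does not yield an efficient algorithm. Apart from Remark~\ref{rem:robust}, our upper bounds assume a calibrated model. When the model is wrong, one should tune the rectifier as in \citet{zou2026}, which under their conditions is never asymptotically worse than using the labels alone. It remains to extend Theorem~\ref{thm:rigid} to continuous $W$, to find $\rho_d(\Theta_{\mathrm{mon}})$ exactly for each $d$, and to find the best random scheme of each size.

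\appendix
\section*{Appendix}
\section{Proofs of main results}

\subsection{Proof of Proposition~\ref{prop:formula}}

Write $\rho=\rho(T,\theta)$ and $\epsilon=\epsilon(T,\theta)$.

Suppose that $\epsilon<\infty$. Fix $w$, $\varphi\in\Phi_w(\theta)$, and a level set of $T_w$. By \eqref{eq:pair}, the compact intervals with endpoints $K\varphi\pm\epsilon\sigma_K(\varphi)$, for $K$ in this set, intersect pairwise. They therefore have a common point $c$, and $K(\varphi-c)^2\le(1+\epsilon^2)\sigma_K^2(\varphi)$ throughout the level set. Hence every mixture $\bar K=\int K\,\Lambda(dK)$ of laws from one level set satisfies
\begin{equation}\label{eq:mixture}
\sigma^2_{\bar K}(\varphi)\le(1+\epsilon^2)\int\sigma_K^2(\varphi)\,\Lambda(dK).
\end{equation}
Taking $\Lambda$ to be the conditional law of $K_X$ given $(W,f(X))$ gives $V_f\le(1+\epsilon^2)V_X$. Thus $\rho\le1+\epsilon^2$.

Conversely, suppose that $\rho<\infty$. Fix $w$, $P\in\sP$, $\alpha\in(0,1)$, and $K,K'\in\sK$ with $T_w(K)=T_w(K')$. Put $\varphi=\phi_P(w,\cdot)$ and $\bar K=\alpha K+(1-\alpha)K'$. For small $\beta>0$, the law $P'=(P-\beta\,\delta_w\otimes\bar K)/(1-\beta)$ has a density bounded above and away from zero.

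We build a population in which $(W,Y)\sim P$. With probabilities $\beta\alpha$ and $\beta(1-\alpha)$, a unit is of one of two special types, which have $W=w$ and outcome laws $K$ and $K'$. Otherwise $(W,Y)\sim P'$, and $X$ records $W$ and a dyadic cube of side $2^{-l}$. This is the cube containing $Y$ with probability $1-1/l$, and a uniformly chosen cube with probability $1/l$. All the conditional laws lie in $\sK$.

As $l\to\infty$, the contribution of the non-special units to $V_X$ tends to zero, because $\phi_P$ is bounded and is approximated in $L^2(P')$ by its dyadic averages. Every function of $(W,f(X))$ is constant on the special units, so $V_f\ge\beta\sigma_{\bar K}^2(\varphi)$. Writing $\sigma=\sigma_K(\varphi)$ and $\sigma'=\sigma_{K'}(\varphi)$, we obtain $\sigma^2_{\bar K}(\varphi)\le\rho\{\alpha\sigma^2+(1-\alpha)\sigma'^2\}$. By the law of total variance, this says that
\[
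(K\varphi-K'\varphi)^2\le(\rho-1)\Bigl(\frac{\sigma^2}{1-\alpha}+\frac{\sigma'^2}{\alpha}\Bigr).
\]
The infimum of the last factor over $\alpha$ is $(\sigma+\sigma')^2$. Thus $\epsilon^2\le\rho-1$. \qed

\subsection{Proof of Theorem~\ref{thm:rigid}}\label{app:rigid}

\emph{(i) implies (ii).} If (ii) fails, then for some $w$ there are $\varphi_0,\dots,\varphi_d\in\bigcup_{\theta\in\Theta}\Phi_w(\theta)$ such that $1,\varphi_0,\dots,\varphi_d$ are linearly independent in $L^2(\mu)$. Their span contains bounded functions $h_0,\dots,h_d$ with $\int h_i\,d\mu=0$ and $\int h_i\varphi_j\,d\mu=I(i=j)$. Choose $c>0$ so that, whenever $\|v\|\le c$, the function $1+\sum_iv_ih_i$ is the density of a law $K_v\in\sK_2$.

For any rule $T$ of dimension $d$, the map $v\mapsto T_w(K_v)$ is continuous on the sphere $\|v\|=c$ in $\R^{d+1}$. By the Borsuk--Ulam theorem, $T_w(K_v)=T_w(K_{-v})$ for some $v$ on this sphere. For some $j$,
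\[
|K_v\varphi_j-K_{-v}\varphi_j|=2|v_j|\ge2c/\sqrt{d+1}.
\]
Hence $\sup_{\theta\in\Theta}\epsilon(T,\theta)\ge c/(\sqrt{d+1}\max_j\|\varphi_j\|_\infty)$. This bound does not depend on $T$, so $\rho_d(\Theta)>1$.

\emph{(ii) implies (i).} The rule $T_w(K)=\int g(w,y)K(dy)$ is continuous, and it makes $\E[\phi\mid X]$ a function of $(W,f(X))$. Hence $V_f=V_X$.

\emph{(ii) implies (iii).} Let $P,P'\in\sP$ have the same law of $W$ and the same conditional means of $g$. Along $P_t=(1-t)P+tP'\in\sP$, the derivative of $\theta(P_t)$ is $\int\phi_{P_t}\,d(P'-P)=0$. Thus $\theta(P)=\theta(P')$.

\emph{(iii) implies (ii), with the same $g$.} Fix $P$ and $w$, and let $h$ be continuous with $\int h\,d\mu=0$ and $\int g(w,\cdot)h\,d\mu=0$. For small $|t|$, the law $P+t\,\delta_w\otimes(h\mu)$ lies in $\sP$ and has the same value of $\theta$ as $P$. Thus $\int\phi_P(w,\cdot)h\,d\mu=0$. A linear functional that vanishes on the common kernel of finitely many others is a linear combination of them. Hence $\phi_P(w,\cdot)$ is almost everywhere an affine function of $g(w,\cdot)$. \qed

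\subsection{Proof of Proposition~\ref{prop:two}}

There are $w$ and $P_0,P_1\in\sP$ such that $1$, $\varphi_0=\phi_{P_0}(w,\cdot)$, and $\varphi_1=\phi_{P_1}(w,\cdot)$ are linearly independent. Define $K_v$ as in Appendix~\ref{app:rigid}, for $v$ in a disc centered at the origin of $\R^2$. The average of $K_v$ over the disc is $\mu$. For small $\beta>0$, both laws $R_c=(P_c-\beta\,\delta_w\otimes\mu)/(1-\beta)$ have densities bounded above and away from zero. For small $\eta>0$, we can therefore write $R_c=(1-\eta)R'_c+\eta R'_{1-c}$, where $R_0'$ and $R_1'$ are laws with the same property.

Let $C$ be a fair coin. With probability $\beta$, independently of $C$, draw $v$ uniformly from the disc, and set $X=(w,v)$ and $Y\sim K_v$. Otherwise, let $J=C$ with probability $1-\eta$ and $J=1-C$ with probability $\eta$, draw $(W,Y)\sim R_J'$, and set $X=(W,J)$. Then $C\indep Y\mid X$, $\varpi(X)\in\{\eta,1/2,1-\eta\}$, and $(W,Y)\mid C=c$ has law $P_c$.

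On units of the first kind, $(K_v\varphi_0,K_v\varphi_1)$ is a translate of $v$, and so has a density in $\R^2$. On the other hand, the map $(b_0(w,\cdot),b_1(w,\cdot))$ is a Lipschitz function of its own cumulative variation, so its range has planar measure zero. The two required identities therefore cannot both hold almost surely. \qed

\subsection{Proofs of Proposition~\ref{prop:clt} and Corollary~\ref{cor:shift}}

The functions $I(W=w)\,\nu(\{y':y'\le y\})$, indexed by $(w,y)$, are sums of $k$ terms, each a bounded weight times the indicator of an orthant. They thus form a Donsker class. Their mean is the distribution function of $P$, because $\E[\nu\mid X]=K_X$. The limiting Gaussian process has continuous paths, because $\E[\{\nu(A)-\nu(B)\}^2]\le P(Y\in A\triangle B)$. The same statements hold for $\hat P_n$. The functional delta method \citep[Theorem~20.8]{vandervaart1998}, applied at $P$ to each term of \eqref{eq:pp}, gives
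\[
\PP-\theta(P)=\frac1n\sum_{i=1}^n(\phi_i-\psi_i)+\frac1{n+N}\sum_{i=1}^{n+N}\psi_i+o_p(n^{-1/2}),
\]
with $\E[\phi]=\E[\psi]=0$. With $\kappa=\lambda/(1+\lambda)$, the central limit theorem gives the variance
\[
\E[\{\phi-(1-\kappa)\psi\}^2]+\kappa(1-\kappa)\E[\psi^2]=\kappa\E[\phi^2]+(1-\kappa)\E[(\phi-\psi)^2].
\]
Given $X$, the variables $\phi$ and $\psi$ are independent and have the same mean. Hence
\begin{equation}\label{eq:cond}
\E[(\phi-\psi)^2\mid X]=\Var(\phi\mid X)+\Var(\psi\mid X),
\end{equation}
which proves the proposition.

For the corollary, the weights $s$ and $sC/\varpi$ are bounded and have mean one, so the same argument applies to the weighted laws. Normalizing the weights has no first-order effect, since $\E[s\phi]=\E[s\psi]=0$. The influence function is $s\phi+s(C/\varpi-1)(\phi-\psi)$. Its two terms are uncorrelated, which gives \eqref{eq:shiftvar}. The bound follows from \eqref{eq:cond} and \eqref{eq:universal}. \qed

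\subsection{Proof of Theorem~\ref{thm:universal}}

We use the following case of a theorem of \citet{dold1983}; see also \citet[Theorem~6.2.6]{matousek2003}. \emph{If the cyclic group $\mathbb Z_r$, $r\ge2$, acts on an $\ell$-connected simplicial complex, and acts freely and orthogonally on a sphere of dimension $\ell$, then there is no continuous equivariant map from the complex to the sphere.}

Fix $(w,K)$. Let $\Gamma:[0,1]\to\sY$ be a measurable map that sends the uniform law to $K$, and let $r$ be prime. For a Borel set $A\subset[0,1]$ of length $|A|$, define the law
\[
K_A(B):=\frac{|A\cap\Gamma^{-1}(B)|+r^{-2}K(B)}{|A|+r^{-2}}.
\]
We have $K/(r^2+1)\le K_A\le(r^2+1)K$, so all of these laws lie in one $\sK_M$. By Assumption~\ref{ass:cont}, $A\mapsto T_w(K_A)$ is continuous for the distance $|A\triangle A'|$.

\medskip\noindent\emph{Step 1: splitting $K$.} We claim that $[0,1]$ has a partition $A_1,\dots,A_r$ such that each $A_i$ has length $1/r$, each $A_i$ is a union of at most $d+1$ intervals, and $T_w(K_{A_1})=\dots=T_w(K_{A_r})$.

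Let $m=(r-1)(d+2)+1$. Let $\mathcal C$ be the set of nonnegative $r\times m$ matrices whose entries sum to one and which have at most one nonzero entry in each column. This is the $m$-fold join of a set of $r$ points, so it is $(m-2)$-connected. The group $\mathbb Z_r$ acts on it by shifting the rows cyclically.

Given a matrix in $\mathcal C$, cut $[0,1]$ into $m$ consecutive intervals whose lengths are the column sums. Let $A_i$ be the union of those intervals whose nonzero entry is in row $i$. Define
\[
v_i:=\bigl(|A_i|,\;T_w(K_{A_i}),\;\text{the $(d+2)$th largest entry of row $i$}\bigr)\in\R^{d+2}.
\]
The map to $(v_1,\dots,v_r)$ is continuous and equivariant. Suppose that the $v_i$ are never all equal. Subtracting their average and normalizing then gives an equivariant map from $\mathcal C$ to the unit sphere of $\{(v_i):\sum_iv_i=0\}$. This sphere has dimension $(r-1)(d+2)-1=m-2$, and the action on it is free because $r$ is prime. This contradicts Dold's theorem.

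Hence $v_1=\dots=v_r$ for some matrix. It has at most $m<r(d+2)$ nonzero entries, so some row has at most $d+1$ of them. The last coordinate of $v_i$ vanishes for that row, and therefore for every row. This proves the claim.

\medskip\noindent\emph{Step 2: the parts have similar means.} Let $U_i$ be the uniform law on $A_i$, and let $U^{(r)}$ be one of $U_1,\dots,U_r$, chosen uniformly at random. Then $\E[U^{(r)}]$ is the uniform law on $[0,1]$, and $K$ is the average of the $K_{A_i}$.

Take any target $\theta$ and any $\varphi\in\Phi_w(\theta)$, and put $\rho=\rho(T,\theta)$. The laws $K_{A_i}$ lie in one level set of $T_w$. By \eqref{eq:mixture} and Proposition~\ref{prop:formula},
\[
\frac1r\sum_{i=1}^r(K_{A_i}\varphi-K\varphi)^2=\sigma_K^2(\varphi)-\frac1r\sum_{i=1}^r\sigma^2_{K_{A_i}}(\varphi)\le\Bigl(1-\frac1\rho\Bigr)\sigma_K^2(\varphi);
\]
the inequality is trivial if $\rho=\infty$. With $g=\varphi\circ\Gamma$, we have $K_{A_i}\varphi-K\varphi=\frac{r}{r+1}(U_ig-K\varphi)$. Thus
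\begin{equation}\label{eq:finite-r}
\Var(U^{(r)}g)\le(1+1/r)^2\,(1-1/\rho)\,\sigma_K^2(\varphi).
\end{equation}

\medskip\noindent\emph{Step 3: passing to atoms.} The laws on $[0,1]$ form a compact metric space under the Wasserstein distance. Along a subsequence of primes, $U^{(r)}$ therefore converges in distribution to a random law $U$. The subsequence does not depend on $\theta$ or $\varphi$. Each $U^{(r)}$ is within distance $1/r$ of the closed set of laws with at most $d+1$ atoms, so $U$ lies in that set almost surely.

For continuous $g$, the mean and variance of $U^{(r)}g$ converge to those of $Ug$. In particular, $\E[U]$ is uniform. By Jensen's inequality, $\E[(U^{(r)}g)^2]$ and $\E[(Ug)^2]$ are at most $\int_0^1g^2$ for every bounded measurable $g$. Since continuous functions are dense in $L^2[0,1]$, it follows that $\Var(U^{(r)}g)\to\Var(Ug)$ for every such $g$.

Let $\nu$ be the image of $U$ under $\Gamma$. It has at most $d+1$ atoms, it has mean $K$, and by \eqref{eq:finite-r} it satisfies \eqref{eq:universal}.

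\medskip\noindent\emph{Step 4: measurability.} We may take $\Gamma$ jointly measurable in $K$ and its argument, by the standard representation of a probability kernel. We made two further choices. The matrix in Step~1 minimizes $\sum_i\|v_i-v_1\|$ over $\mathcal C$. The law of $U$ minimizes $\Lambda\mapsto\liminf_r\mathrm{dist}(\Lambda,\Lambda_r)$, where $\Lambda_r$ is the law of $U^{(r)}$ and $\mathrm{dist}$ metrizes weak convergence. In each case in turn, the objective is measurable in $K$ and continuous on a compact metric space. The measurable maximum theorem \citep[Theorem~18.19]{aliprantis2006} then provides a minimizer that is measurable in $K$.

\medskip
Finally, \eqref{eq:universal} gives $\E[\Var(\psi\mid X)]\le(1-1/\rho)V_X$, and the variance bound follows from Proposition~\ref{prop:clt}. \qed

\subsection{Two lemmas}

\begin{lemma}\label{lem:radon}
Let $T$ have dimension $d$, fix $w$, and let $B_0,\dots,B_{d+1}$ be laws on $\sY$ with bounded densities. There are probability vectors $z,z'$ with disjoint supports such that $K=\sum_iz_iB_i$ and $K'=\sum_iz_i'B_i$ satisfy \eqref{eq:pair} whenever $\epsilon(T,\theta)\le\epsilon<\infty$ and $\varphi\in\Phi_w(\theta)$.
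\end{lemma}

\begin{proof}
The topological Radon theorem \citep{bajmoczy1979} states that a continuous map from a $(d+1)$-dimensional simplex to $\R^d$ takes the same value at two points in disjoint faces. Apply it to $z\mapsto T_w\{(1-\eta)\sum_iz_iB_i+\eta\mu\}$ for $\eta\in(0,1)$. The two resulting laws satisfy \eqref{eq:pair}. Let $\eta\to0$ along a sequence for which both probability vectors converge. The conditions $z_iz_i'=0$ pass to the limit, and so does \eqref{eq:pair}, because $\varphi$ is bounded.
\end{proof}

\begin{lemma}\label{lem:angle}
Let $0\le a\le b\le\pi/2$ with $b-a<\pi/2$, and put $c=\sin a\sin b/\cos(b-a)$. For $u\in[\sin^2a,\sin^2b]$,
\begin{enumerate}[(i)]
\item $|u-c|\le\tan(b-a)\sqrt{u(1-u)}$;
\item $(u-\sin^2a)(\sin^2b-u)\le\sin^2(b-a)\,u(1-u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The addition formulas give $c-\sin^2a=\tan(b-a)\sin a\cos a$ and $\sin^2b-c=\tan(b-a)\sin b\cos b$. So (i) holds at both endpoints. It holds in between because its left side is convex and its right side is concave.

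For (ii), let $Q$ take the values $\sin^2a$ and $\sin^2b$ and have mean $u$, so that the left side is $\Var(Q)$. By (i),
\[
\Var(Q)\le\E[(Q-c)^2]\le\tan^2(b-a)\,\E[Q(1-Q)]=\tan^2(b-a)\{u(1-u)-\Var(Q)\}.
\]
Rearranging gives (ii).
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:threshold} and Remark~\ref{rem:robust}}

The case of at most $d$ active thresholds follows from Theorem~\ref{thm:rigid}.

\medskip\noindent\emph{Upper bound.} Quantiles are Lipschitz in total variation on each $\sK_M$, so the proposed rule satisfies Assumption~\ref{ass:cont}. Put $c_j=\sin(j\delta)\sin\{(j+1)\delta\}/\cos\delta$. Then $c_0=0$, $c_d=1$, and $c_j-c_{j-1}=m_j$, so the weights sum to one.

It suffices to prove \eqref{eq:cheb} for $\varphi(y)=I(y\le t)$. Let $u=K_X\varphi$, and suppose that exactly $j$ of the predictions are at most $t$. Then $\sum_im_i\varphi(f_i)=c_j$ and $\sin^2j\delta\le u\le\sin^2(j+1)\delta$. By Lemma~\ref{lem:angle}(i),
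\[
K_X(\varphi-c_j)^2=u(1-u)+(u-c_j)^2\le\sec^2\delta\;u(1-u).
\]
This is \eqref{eq:cheb}, and it implies that $V_f\le\sec^2\delta\,V_X$. In the setting of Remark~\ref{rem:robust}, we have instead that $\arcsin\sqrt u$ lies in $[j\delta-\gamma,(j+1)\delta+\gamma]\cap[0,\pi/2]$. The same argument applies with the constant $c$ of that interval.

\medskip\noindent\emph{Lower bound.} Let $t_1<\dots<t_{d+1}$ be active at $w$, and put $t_0=0$ and $t_{d+2}=1$. Let $T$ be any rule of dimension $d$ with $\epsilon:=\sup_{\theta\in\Theta}\epsilon(T,\theta)<\infty$. Apply Lemma~\ref{lem:radon} with $B_i$ uniform on $[t_i,t_{i+1}]$. Define angles in $[0,\pi/2]$ by $\sin^2\alpha_i=K([0,t_i])$ and $\sin^2\alpha_i'=K'([0,t_i])$, and put $e_i=\alpha_i-\alpha_i'$.

Both sequences of angles rise from $0$ to $\pi/2$. At each step at most one of them moves, because $z$ and $z'$ have disjoint supports. Since $e_0=e_{d+2}=0$,
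\[
\pi=\sum_{i=0}^{d+1}|e_{i+1}-e_i|\le2\sum_{i=1}^{d+1}|e_i|.
\]
Thus $|e_i|\ge\delta$ for some $i\in\{1,\dots,d+1\}$. Inequality \eqref{eq:pair} is invariant under nonconstant affine changes of $\varphi$, so it holds for $\varphi=I(y\le t_i)$. For this function,
\[
|K\varphi-K'\varphi|=\sin(\alpha_i+\alpha_i')\sin|e_i|,\qquad\sigma_K(\varphi)+\sigma_{K'}(\varphi)=\sin(\alpha_i+\alpha_i')\cos e_i.
\]
The common factor is positive because $\alpha_i\ne\alpha_i'$. Hence $\epsilon\ge\tan\delta$, and Proposition~\ref{prop:formula} gives $\sup_{\theta\in\Theta}\rho(T,\theta)\ge\sec^2\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:monotone}}

Let $\|\cdot\|$ be the norm of $L^2[0,1]$. Both halves of the proof are guided by the fact that a squared sine minimizes Fisher information on an interval \citep{huber1974}.

\medskip\noindent\emph{Upper bound.} Put $a_0=a_{d+1}=0$, $u_0=0$, and $u_{d+1}=1$. We have $\sum_j2a_j=1$ and $u_{j+1}-u_j=a_j+a_{j+1}$. Let $H$ be the piecewise linear function with $H(u_j)=a_j$, and define
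\[
\mathcal E(g):=\int_0^1g-\sum_{j=1}^d2a_j\,g(u_j).
\]
Let $g$ be the indicator of $(s,1]$ or of $[s,1]$. As $s$ runs from $u_j$ to $u_{j+1}$, $\mathcal E(g)$ falls linearly from $a_j$ to $-a_{j+1}$, and at $s=u_j$ it equals $\pm a_j$. Thus $|\mathcal E(g)|\le H(s)=-\int H'g$. Every bounded nondecreasing $g$ is a constant plus a positive mixture of such indicators, and $\int H'=0$. So, for every bounded monotone $g$,
\[
|\mathcal E(g)|\le\Bigl|\int H'g\Bigr|\le\|H'\|\,\Bigl\|g-\int g\Bigr\|.
\]
Furthermore,
\[
\|H'\|^2=\sum_{j=0}^d\frac{(a_{j+1}-a_j)^2}{a_{j+1}+a_j}\le2\sum_{j=0}^d(\sqrt{a_{j+1}}-\sqrt{a_j})^2=8\sin^2\delta\sum_{j=1}^da_j=4\sin^2\delta.
\]
The second equality follows by summation by parts, using $\sqrt{a_{j-1}}+\sqrt{a_{j+1}}=2\cos(2\delta)\sqrt{a_j}$ for $1\le j\le d$. Now take $g=\varphi\circ K^{-1}$ with $\varphi$ monotone. We find that $K\varphi$ is within $2\sin\delta\,\sigma_K(\varphi)$ of a quantity that depends on $K$ only through the reported quantiles. Hence \eqref{eq:pair} holds with $\epsilon=2\sin\delta$.

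\medskip\noindent\emph{Lower bound.} Let $T$ be any rule of dimension $d$ with $\epsilon:=\sup_{\theta\in\Theta_{\mathrm{mon}}}\epsilon(T,\theta)<\infty$. Apply Lemma~\ref{lem:radon}, with $B_0,\dots,B_{d+1}$ uniform on consecutive intervals of equal length. Every monotone step function $\varphi$ satisfies \eqref{eq:pair} for the resulting $K$ and $K'$, because $P\mapsto\E_P[\varphi(Y)]$ belongs to $\Theta_{\mathrm{mon}}$.

Cut $[0,1]$ into consecutive intervals $J_0,\dots,J_{d+1}$ of lengths $(z_i+z_i')/2$. Let $S=1$ on $J_i$ if $z_i>0$, and $S=-1$ on $J_i$ if $z_i'>0$. Let $g$ be monotone and constant on each $J_i$, and choose a monotone step function $\varphi$ that takes the same values on the supports of the corresponding $B_i$. Then $K\varphi-K'\varphi=2\int Sg$ and $\sigma_K(\varphi)+\sigma_{K'}(\varphi)\le2\|g\|$. Thus
\begin{equation}\label{eq:Sg}
\Bigl|\int Sg\Bigr|\le\epsilon\|g\|.
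\end{equation}

Let $D(u)=\int_0^uS$, so that $D(0)=D(1)=0$. Let $H_+$ and $H_-$ be the least concave majorants of $D$ and $-D$. They are nonnegative and vanish at $0$ and $1$. Their derivatives are monotone and constant on each $J_i$. Since $H_\pm$ is linear between its points of contact with $\pm D$, we have $\|H_\pm'\|^2=\pm\int SH_\pm'$. By \eqref{eq:Sg}, $\|H'_\pm\|\le\epsilon$, and so $H_\pm\le\epsilon/2$. Put $G=(H_++H_-)/2$, so that $\|G'\|\le\epsilon$.

Let $J_i=[s,t]$ have positive length. Its length is $|D(t)-D(s)|$, which is at most either $H_+(t)+H_-(s)$ or $H_+(s)+H_-(t)$. In particular, $t-s\le\epsilon$. Fix $\eta\in(0,1/2)$ and $u\in J_i\cap[\eta,1-\eta]$. Concavity and nonnegativity give $H_\pm(t)\le\frac tuH_\pm(u)$ and $H_\pm(s)\le\frac{1-s}{1-u}H_\pm(u)$, and both ratios are at most $1+\epsilon/\eta$. Therefore $t-s\le2(1+\epsilon/\eta)G(u)$. Summing over the intervals,
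\begin{equation}\label{eq:L}
L:=\int_\eta^{1-\eta}\frac{du}{G(u)}\le2(1+\epsilon/\eta)(d+2).
\end{equation}

Now take $\beta\in(0,\pi/2)$ and $\eta$ such that $\zeta:=1-2\eta/\sin^2\beta>0$, and put $\kappa=(\pi-2\beta)/L$. Define
\[
h(u):=\cot\Bigl(\beta+\kappa\int_\eta^u\frac{dv}{G(v)}\Bigr)\quad\text{on }[\eta,1-\eta],
\]
and extend $h$ by the constants $\cot\beta$ on the left and $-\cot\beta$ on the right. Integration by parts gives
\[
\epsilon\|h\|\ge\int G'h=-\int Gh'=\kappa\int_\eta^{1-\eta}(1+h^2)=\kappa(\zeta+\|h\|^2)\ge2\kappa\sqrt\zeta\,\|h\|.
\]
Combining this with \eqref{eq:L},
\[
(d+2)\,\epsilon\,(1+\epsilon/\eta)\ge(\pi-2\beta)\sqrt\zeta.
\]
This holds for every such $T$, so it holds for $\epsilon_d:=\{\rho_d(\Theta_{\mathrm{mon}})-1\}^{1/2}$. The upper bound shows that $\epsilon_d\le\pi/(d+1)$. Letting $d\to\infty$, then $\eta\to0$, and then $\beta\to0$ gives $d\,\epsilon_d\to\pi$. \qed

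\subsection{Proofs of Proposition~\ref{prop:strat} and Remark~\ref{rem:variance}}

The scheme satisfies $\E[\nu]=K$. By Proposition~\ref{prop:clt}, it suffices to show that $\Var(\nu\varphi)\le\sin^2\{\pi/(2k)\}\,\sigma_K^2(\varphi)$ for bounded nondecreasing $\varphi$. This is an equality for $k=1$, so let $k\ge2$. Put $g=\varphi\circ K^{-1}$, and write $g$ as a mixture of indicators with respect to the nonnegative measure $dg$ on $(0,1)$. Then
\begin{align*}
\sigma_K^2(\varphi)&=\iint(s\wedge t)(1-s\vee t)\,dg(s)\,dg(t),\\
\Var(\nu\varphi)&=\sum_{j=1}^k\iint_{(q_{j-1},q_j)^2}(s\wedge t-q_{j-1})(q_j-s\vee t)\,dg(s)\,dg(t).
\end{align*}
Both integrands are nonnegative. For $q_{j-1}<s\le t<q_j$, their ratio satisfies
\[
\frac{(s-q_{j-1})(q_j-t)}{s(1-t)}\le\frac{(t-q_{j-1})(q_j-t)}{t(1-t)}\le\sin^2\frac{\pi}{2k},
\]
by Lemma~\ref{lem:angle}(ii). This proves the proposition.

For the remark, $\rho_2(\{\theta\})=1$ by Theorem~\ref{thm:rigid}. Suppose that a rule of dimension one has $\epsilon(T,\theta)=\epsilon<\infty$. Apply Lemma~\ref{lem:radon}, with $B_0,B_1,B_2$ uniform on intervals of length $\eta$ centered at $1/4$, $1/2$, and $3/4$. One of $K$ and $K'$ is concentrated near a single center $y_1$, and the other is concentrated near the remaining centers $y_2$ and $y_3$. Choose $P\in\sP$ under which $Y$ has mean $\bar y=(y_2+y_3)/2$. Up to a constant, the influence function is $\varphi(y)=(y-\bar y)^2$. It satisfies $\varphi(y_2)=\varphi(y_3)$ and $|\varphi(y_1)-\varphi(y_2)|=|y_1-y_2||y_1-y_3|\ge1/16$. Thus \eqref{eq:pair} gives $1/16-O(\eta)\le\epsilon\,O(\eta)$, which is false for small $\eta$. \qed

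\end{document}
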